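# Strong Structural Controllability of Sparse Random Networks: What the Bounds Based on Distances and Zero Forcing Miss

Claude

*Autonomous unpublished manuscript*

**Abstract.** The dimension of the strong structurally controllable subspace of a diffusively coupled network is the least rank of its controllability matrix over all positive edge weights. Yazıcıoğlu, Shabbir, Abbas and Koutsoukos compared three lower bounds on this dimension on random graphs: one based on distances, one on zero forcing, and their combination. We ask where the true dimension lies. Consider an Erdős–Rényi graph with $n$ nodes and mean degree $d\to\infty$, $d=n^{o(1)}$. We prove that, with high probability, every set of $m\gg n\ln d/\min(d,\ln n)$ leaders gives dimension $(1-o(1))n$, while all three bounds equal $(1+o(1))m$. Thus a vanishing fraction of leaders controls almost all dimensions under every choice of weights, and none of the bounds detects it. A similar gap occurs in random regular graphs of fixed degree at least three with $n/\ln n\ll m\ll n$ random leaders. These results follow from a new deterministic bound. If the girth is at least $2q$, and $\lambda$ nodes are covered by disjoint paths that start at leaders and have at most $k$ nodes each, then the dimension is at least $\lambda-4(k-1)n/q$. The constant $4$ cannot be lowered below $1/2$.

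## I. Introduction

In many networks of diffusively coupled agents, the interaction graph is known but the coupling strengths are not. Strong structural controllability (SSC) describes what a set of leaders can achieve regardless of those strengths. Its quantitative form is the dimension $\gamma$ of the *strong structurally controllable subspace* (SSCS). This dimension is usually estimated from distances to the leaders [2], [3] or from zero forcing [4]. Yazıcıoğlu, Shabbir, Abbas and Koutsoukos [1] compared these two bounds and introduced a combined bound that dominates both. They plotted all three against the number of leaders in random graphs. The curve of $\gamma$ itself is absent from such plots, since it involves a minimum over a continuum of weights.

In this paper, we determine the limit of that curve for Erdős–Rényi graphs whose mean degree tends to infinity and is $n^{o(1)}$. If a fixed fraction $\alpha>0$ of the nodes are leaders, each of the three bounds is $(\alpha+o(1))n$, whereas $\gamma=(1-o(1))n$. This holds for all placements of the leaders simultaneously, and $\alpha$ may tend to zero slowly. In contrast, when the mean degree is also at least $\ln^2 n$ and weights may be asymmetric, achieving $\gamma=n$ requires almost every node to be a leader. Our main tool is a lower bound on $\gamma$ that is valid for every directed graph and is useful when short cycles are rare.

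Paths starting at the inputs are classical in the study of generic weights [5], [6]. For arbitrary weights, Ferrero et al. [7] bounded eigenvalue multiplicities using path systems that are unique, or uniquely shortest, between their end sets. We require no such uniqueness. Bordenave, Sen and Virág [8] used path systems to bound spectral atoms of random trees. Controllability of random matrices [9] and ranks of sparse random matrices [10] have also been studied. Our problem has two further difficulties: the weights may be chosen after the graph and the leaders are known, and the rank deficiency accumulates over all eigenvalues.

Our proof follows the strategy of scaling a matrix and then estimating a Frobenius norm. This strategy was developed for design matrices by Barak, Dvir, Wigderson and Yehudayoff [11], and extended to block matrices by Dvir, Garg, Oliveira and Solymosi [12]. We use a different scaling, modeled on John's ellipsoid theorem [13], under which the error decays with the girth and does not depend on the degrees. Placing variables on edges and constraints on nodes follows Forney [14], and the twists below are analogous to those in Friedman's work on sheaves on graphs [15]. Our estimate for zero forcing adapts an argument of Kalinowski, Kamčev and Sudakov [16].

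Section II gives the preliminaries. Section III proves the new bound, and Section IV compares it with the existing ones. Section V treats random networks, and Section VI concludes.

## II. Preliminaries

### A. Graph Basics

Let $G=(V,E)$ be a simple directed graph with $n$ nodes, and let $V_\ell\subseteq V$ be a set of $m$ leaders. An undirected graph is identified with the directed graph containing both orientations of each edge. We write $\operatorname{dist}(u,v)$ for the distance from $u$ to $v$. For sets of nodes, we take the minimum distance.

Let $\bar G$ be the simple undirected graph underlying $G$, and write $u\sim v$ for adjacency in $\bar G$. For an integer $q\ge1$, let $b_q$ be the least number of edges whose deletion from $\bar G$ leaves no cycle of length less than $2q$. Thus $b_q=0$ when $\bar G$ has girth at least $2q$.

**Definition** (*Stem*). A stem is a sequence of distinct nodes $p_0,\dots,p_{h-1}$ with $p_0\in V_\ell$ and $(p_{i+1},p_i)\in E$ for $0\le i<h-1$. We let $\lambda_k(G,V_\ell)$ be the largest number of nodes covered by node-disjoint stems with at most $k$ nodes each.

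### B. System Model and Strong Structural Controllability

As in [1], an edge $(u,v)$ has a weight $w_{uv}>0$, which measures the influence of $v$ on $u$. We set $w_{uv}=0$ for non-edges. The state obeys $\dot x=-L_wx+Bu$, where $[L_w]_{uv}=-w_{uv}$ for $u\ne v$ and the rows of $L_w$ sum to zero. The columns of $B$ are the unit vectors $\mathbf 1_v$, $v\in V_\ell$. With $A=-L_w$, the controllability matrix and the dimension of the SSCS are

$$\Gamma=[\,B\;\;AB\;\cdots\;A^{n-1}B\,],\qquad \gamma(G,V_\ell)=\min_w\operatorname{rank}\Gamma .$$

The weights $w_{uv}$ and $w_{vu}$ need not be equal. Every lower bound on $\gamma$ remains valid if equality is imposed.

### C. Existing Lower Bounds

Let $S\subseteq V$. A sequence of nodes, each having a path to $S$, is *pseudo-monotonically increasing* (PMI) if each node $v$ in it has some $\pi(v)\in S$ such that

$$\operatorname{dist}(v,\pi(v))<\operatorname{dist}(u,\pi(v))\quad\text{for every later node }u.$$

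The greatest length of such a sequence is $\delta(G,S)$.

In *zero forcing*, the leaders start black and all other nodes start white. A black node with exactly one white in-neighbor forces that neighbor to become black. The final black set is $\operatorname{dset}(G,V_\ell)$, and its size is $\zeta(G,V_\ell)$.

We denote the combined bound by $\delta^+(G,V_\ell)=\delta(G,\operatorname{dset}(G,V_\ell))$.

**Theorem 2.1** [1]. *For every network,*

$$m\le\delta(G,V_\ell),\ \zeta(G,V_\ell)\le\delta^+(G,V_\ell)\le\gamma(G,V_\ell).$$

## III. Girth-based Lower Bound

We first prove a rank inequality for block matrices supported on a graph. We then apply it to a system of local equations that encodes the controllability matrix.

### A. Block Matrices Supported on a Graph

**Definition** (*$F$-matrix, twist*). Let $F$ be a finite simple undirected graph. An $F$-matrix is a real $N\times N$ matrix $M$ with row blocks indexed by the nodes of $F$ and column blocks indexed by its edges, such that $M_{ve}=0$ unless $v\in e$. Empty blocks are allowed. Given nonzero scalars $c_{ve}$, the twist $M^c$ is the matrix with blocks $c_{ve}M_{ve}$.

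We write $\mathbb R^N=\bigoplus_e\mathcal E_e$ for the decomposition given by the column blocks. A *scaling* is a map $M_{ve}\mapsto R_vM_{ve}S_e$ with invertible matrices $R_v$ and $S_e$. Scalings preserve rank and commute with twists. Twists can change the rank.

**Lemma 3.1.** *Let $\mathcal X$ be a closed set of $F$-matrices with fixed block sizes. Suppose that $\mathcal X$ is invariant under scalings and contains a matrix with a nonsingular twist. Then there exist $H\in\mathcal X$ and positive semidefinite matrices $\Omega_{ve}$ on $\mathcal E_e$, one for each pair $v\in e$, such that*

$$H_{ve}^TH_{ve}\preceq I,\qquad H_{ve}^TH_{ve}\Omega_{ve}=\Omega_{ve},\tag{1}$$

$$\Omega_{ue}+\Omega_{ve}=I\quad\text{for every edge }e=\{u,v\},\tag{2}$$

$$\sum_{e\ni v}H_{ve}\Omega_{ve}H_{ve}^T=I\quad\text{for every node }v.\tag{3}$$

*Proof.* Fix $M\in\mathcal X$ and $c$ with $\det M^c\ne0$. Let $\mathcal X_1$ consist of the members of $\mathcal X$ whose blocks all have operator norm at most one. This set is compact and contains a small nonzero multiple of $M$. Hence $|\det H^c|$ attains a positive maximum at some $H\in\mathcal X_1$.

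Call $(v,e,z)$ a *contact* if $z\in\mathcal E_e$ and $\|z\|=\|H_{ve}z\|=1$. At a contact, $H_{ve}^TH_{ve}z=z$. The contacts form a compact set. This set is nonempty, since otherwise we could multiply $H$ by a number slightly greater than one.

Associate with each contact a pair $\phi(v,e,z)$ of symmetric block-diagonal $N\times N$ matrices. The first has the single nonzero block $(H_{ve}z)(H_{ve}z)^T$ at $v$. The second has the single nonzero block $zz^T$ at $e$. We claim that $(I/N,I/N)$ lies in the convex hull of these pairs.

If not, strict separation gives symmetric matrices $X_v,Y_e$ and a number $\beta$ such that every contact satisfies

$$(H_{ve}z)^TX_v(H_{ve}z)+z^TY_ez<\beta<\frac1N\Big(\sum_u\operatorname{tr}X_u+\sum_f\operatorname{tr}Y_f\Big).$$

Subtracting $\beta I$ from every $Y_e$, we may assume $\beta=0$. Define

$$H_{ve}(s)=\exp(sX_v)H_{ve}\exp(sY_e).$$

The sum of the traces is positive, so $|\det H(s)^c|>|\det H^c|$ for $s>0$. Uniformly over unit vectors $z$,

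$$\|H_{ve}(s)z\|^2=\|H_{ve}z\|^2+2s\psi_{ve}(z)+O(s^2),$$

where $\psi_{ve}(z)=(H_{ve}z)^TX_v(H_{ve}z)+z^TH_{ve}^TH_{ve}Y_ez$. This function is continuous and is negative at contacts. It is therefore bounded above by a negative constant on an open neighborhood of the contacts. Outside that neighborhood, $\|H_{ve}z\|$ is bounded away from one. Thus $H(s)\in\mathcal X_1$ for small $s>0$, contradicting maximality.

Consequently, $(I,I)=\sum_i\omega_i\phi(v_i,e_i,z_i)$ for finitely many contacts and some $\omega_i>0$. Let $\Omega_{ve}$ be the sum of $\omega_iz_iz_i^T$ over the indices with $(v_i,e_i)=(v,e)$. The contact property gives (1), and the two components of the identity give (3) and (2). ∎

The next lemma shows that, when the girth is large, a matrix with a nonsingular twist has a small kernel.

**Lemma 3.2.** *Let $F$ have no cycle of length less than $2q$, and let $M$ be an $F$-matrix with a nonsingular twist. Assign each column to one of the two ends of its edge. Let $r_v$ be the rank of the submatrix formed by the rows of $v$ and the columns assigned to $v$. Then*

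$$\dim\ker M\le\frac4q\sum_v r_v .$$

*Proof. Step 1: scaling.* Let $n_{ve}$ be the number of columns of $e$ assigned to $v$, so that $\sum_{v,e} n_{ve}=N$. Let $\mathcal X$ consist of the $F$-matrices $H$ that have the block sizes of $M$, satisfy $\dim\ker H\ge\dim\ker M$, and admit subspaces $Z_{ve}\subseteq\mathcal E_e$ with

$$\dim Z_{ve}=n_{ve},\qquad \dim\sum_{e\ni v}H_{ve}Z_{ve}\le r_v.\tag{4}$$

This set contains $M$ and is invariant under scalings. It is also closed: along a convergent sequence, we may pass to a subsequence on which orthonormal bases of the $Z_{ve}$ converge, and rank cannot increase in a limit. Take $H$ and $\Omega_{ve}$ from Lemma 3.1, and subspaces satisfying (4) for this $H$. It suffices to bound $\dim\ker H$.

*Step 2: reconstructing a kernel vector in $q$ orthogonal ways.* We define maps $C^j_{ve}:\mathcal E_e\to\mathbb R^N$ for $v\in e$ and $0\le j<q$. The map $C^0_{ve}$ is $\Omega_{ve}$ followed by the inclusion of $\mathcal E_e$. For $e=\{u,v\}$, set

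$$C^{j+1}_{ve}=-\sum_{f\ni u,\ f\ne e}C^j_{uf}H_{uf}^TH_{ue}.\tag{5}$$

Consider the non-backtracking walks of $j+1$ edges that leave $v$ through $e$. By induction, the range of $C^j_{ve}$ lies in the sum of the spaces $\mathcal E_f$ belonging to the last edges of these walks.

Two walks from $v$ that have at most $q$ edges each and share an edge use at most $2q-1$ edges together, so their union is a tree. In a tree, a non-backtracking walk from $v$ is determined by its last edge. Hence, **for fixed $v$, the maps $C^j_{ve}$ have mutually orthogonal ranges** as $(e,j)$ varies.

We claim that

$$(C^j_{ve})^TC^j_{ve}\preceq\Omega_{ve}.\tag{6}$$

For $j=0$, this follows from $0\preceq\Omega_{ve}\preceq I$, which is a consequence of (2). For the induction step, orthogonality at $u$ and (1)–(3) give

$$\begin{aligned}
(C^{j+1}_{ve})^TC^{j+1}_{ve}
&\preceq H_{ue}^T\Big(\sum_{f\ni u,\,f\ne e}H_{uf}\Omega_{uf}H_{uf}^T\Big)H_{ue}\\
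&=H_{ue}^T\big(I-H_{ue}\Omega_{ue}H_{ue}^T\big)H_{ue}\\
&=H_{ue}^TH_{ue}-\Omega_{ue}\preceq I-\Omega_{ue}=\Omega_{ve}.
\end{aligned}$$

Multiplying (6) on both sides by $I-H_{ve}^TH_{ve}$ and using (1), we also obtain

$$C^j_{ve}=C^j_{ve}H_{ve}^TH_{ve}.\tag{7}$$

Next, we claim that every $\xi=(\xi_e)\in\ker H$ satisfies

$$\xi=\sum_v\sum_{e\ni v}C^j_{ve}\xi_e\qquad(0\le j<q).\tag{8}$$

For $j=0$, this is (2). By (7) and the equation $\sum_{e\ni u}H_{ue}\xi_e=0$,

$$C^j_{uf}\xi_f=-\sum_{e\ni u,\ e\ne f}C^j_{uf}H_{uf}^TH_{ue}\xi_e.$$

Summing over all pairs $u\in f$ and using (5) takes (8) from $j$ to $j+1$.

*Step 3: averaging.* For each node $v$, define the following maps on $\bigoplus_{e\ni v}\mathcal E_e$:

$$H_v=[H_{ve}]_{e\ni v},\qquad \Omega_v=\operatorname{diag}(\Omega_{ve})_{e\ni v},\qquad D_v=\frac1q\Big[\sum_{j<q}C^j_{ve}\Big]_{e\ni v}.$$

Orthogonality and (6) give $D_v^TD_v\preceq\Omega_v/q$.

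Let $K_v=\ker H_v$, and write $P_U$ for the orthogonal projection onto a subspace $U$. Put $D=[D_vP_{K_v}]_v$. Let $J\xi$ list, for each $v$, the vector $(\xi_e)_{e\ni v}$. Every edge has two ends, so $J^TJ=2I$.

If $\xi\in\ker H$, then $(\xi_e)_{e\ni v}\in K_v$, and averaging (8) over $j$ gives $DJ\xi=\xi$. Applying this identity to an orthonormal basis of $\ker H$ yields

$$\dim\ker H\le\|DJ\|_F^2\le2\|D\|_F^2\le\frac2q\sum_v\operatorname{tr}(\Omega_vP_{K_v}).\tag{9}$$

*Step 4: bounding the traces.* Let $Z_v=\bigoplus_{e\ni v}Z_{ve}$, and let $Q_v$ be the orthogonal projection onto $H_vZ_v$. The matrix $H_{ve}P_{Z_{ve}}H_{ve}^T$ is positive semidefinite, has norm at most one, and has range in $H_vZ_v$. It is therefore at most $Q_v$. By (1), (3) and (4),

$$\operatorname{tr}(\Omega_vP_{Z_v})
=\sum_{e\ni v}\operatorname{tr}\big(H_{ve}\Omega_{ve}H_{ve}^T\,H_{ve}P_{Z_{ve}}H_{ve}^T\big)
\le\operatorname{tr}Q_v\le r_v.$$

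Moreover, $\dim(K_v\cap Z_v)\ge\dim Z_v-r_v$ by (4). Split $K_v$ into $K_v\cap Z_v$ and its orthogonal complement in $K_v$. Since $0\preceq\Omega_v\preceq I$,

$$\begin{aligned}
\operatorname{tr}(\Omega_vP_{K_v})
&\le\operatorname{tr}(\Omega_vP_{Z_v})+\dim K_v-\dim(K_v\cap Z_v)\\
&\le2r_v+\dim K_v-\dim Z_v.
\end{aligned}$$

By (3), each $H_v$ has full row rank. Hence $\sum_v\dim K_v=2N-N=\sum_v\dim Z_v$. The sum in (9) is thus at most $2\sum_vr_v$. ∎

### B. The Bound

**Theorem 3.3.** *For every directed graph $G$ with $n$ nodes, every leader set $V_\ell$, and all integers $k,q\ge1$,*

$$\gamma(G,V_\ell)\ge\lambda_k(G,V_\ell)-(k-1)\Big(\frac{4n}{q}+2b_q\Big).\tag{10}$$

*Proof.* Fix the weights and let $A=-L_w$. We show that $[B\;AB\;\cdots\;A^{k-1}B]$ already has the required rank. Suppose first that $b_q=0$.

Choose disjoint stems, each with at most $k$ nodes, that cover $\lambda_k$ nodes. If $v$ begins one of them, let $h(v)$ be its number of nodes. Set $h(v)=1$ for uncovered nodes and $h(v)=0$ for all remaining nodes. Then $\sum_vh(v)=n$. Let $\Gamma_h(A)$ be the square matrix with columns $A^j\mathbf 1_v$, where $v\in V$ and $0\le j<h(v)$.

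Form $F$ from $\bar G$ by attaching a new leaf $v^*$ to each node $v$. The edge $\{v,v^*\}$ carries unknowns $y_v(0),\dots,y_v(k-1)$. An edge $\{u,v\}$ of $\bar G$ carries unknowns $z_{uv}(j)$ and $z_{vu}(j)$ for $0\le j\le k-2$. The new leaves carry no equations. Each node $v\in V$ carries the equations

$$z_{vu}(j)=y_v(j)\qquad(u\sim v,\ 0\le j\le k-2),\tag{11}$$

$$y_v(j+1)=A_{vv}y_v(j)+\sum_{u\sim v}A_{uv}z_{uv}(j)\qquad(0\le j\le k-2),\tag{12}$$

$$y_v(j)=0\qquad(0\le j<h(v)).\tag{13}$$

There are $nk+2(k-1)|E(\bar G)|$ unknowns and equally many equations, so the coefficient matrix $M$ is an $F$-matrix. Equations (11) and (12) determine all unknowns from $y(0)$, with $y(j)^T=y(0)^TA^j$. Then (13) says that $y(0)^T\Gamma_h(A)=0$. Therefore

$$\dim\ker M=n-\operatorname{rank}\Gamma_h(A).\tag{14}$$

We next find a nonsingular twist. For each pair $u=p_i$, $v=p_{i+1}$ of consecutive stem nodes, multiply the block $M_{u,\{u,v\}}$ by $\tau>0$. At $u$, equation (11) becomes $\tau z_{uv}(j)=y_u(j)$, and the corresponding term of (12) becomes $\tau A_{vu}z_{vu}(j)$. Eliminating $z$ shows that (14) holds for the twist, with $A$ replaced by the matrix $A_\tau$ obtained from

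$$A_{vu}\mapsto\tau A_{vu},\qquad A_{uv}\mapsto A_{uv}/\tau$$

for all such pairs.

As $\tau\to\infty$, the matrix $A_\tau/\tau$ tends to a matrix $A_\infty$ whose nonzero entries are exactly the entries $A_{p_{i+1}p_i}$. Along each stem, $A_\infty^j\mathbf 1_{p_0}$ is a nonzero multiple of $\mathbf 1_{p_j}$. Thus $\Gamma_h(A_\infty)$ is nonsingular. By continuity, so is $\Gamma_h(A_\tau/\tau)$ for large $\tau$. This matrix differs from $\Gamma_h(A_\tau)$ only by nonzero column factors, so the twist is nonsingular.

Assign the columns of $y_v$ to $v^*$, and those of $z_{uv}$ to $v$. Then $r_{v^*}=0$. Among the equations at $v$, the unknowns $z_{uv}$ occur only in (12), so $r_v\le k-1$. Lemma 3.2 and (14) give

$$\operatorname{rank}\Gamma_h(A)\ge n-4(k-1)n/q.$$

Deleting the $n-\lambda_k$ columns of the uncovered nodes leaves only columns of $[B\;AB\;\cdots\;A^{k-1}B]$. This proves the claim when $b_q=0$.

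In general, delete $b_q$ edges of $\bar G$, in both orientations, to remove all cycles shorter than $2q$. Let $A'$ be the negative Laplacian of the remaining network. Truncating the stems at deleted edges loses at most $(k-1)b_q$ covered nodes.

Deleting $\{u,v\}$ changes the Laplacian by the rank-one matrix $(w_{uv}\mathbf 1_u-w_{vu}\mathbf 1_v)(\mathbf 1_u-\mathbf 1_v)^T$. Hence the range $\mathcal R$ of $A-A'$ has dimension at most $b_q$. Since

$$A^j-(A')^j=\sum_{i<j}A^i(A-A')(A')^{j-1-i},$$

the columns of $A^jB-(A')^jB$, for $j<k$, lie in $\mathcal R+A\mathcal R+\dots+A^{k-2}\mathcal R$. Restoring the edges therefore lowers the rank by at most another $(k-1)b_q$. ∎

**Remark 3.4.** The constant $4$ in (10) cannot be replaced by a number below $1/2$. Let $k\ge2$ divide $q$. Take the cycle on $\mathbb Z_{2q}$, with leaders at the multiples of $k$. Then $\lambda_k=n=2q$ and $b_q=0$. Under unit weights, the vectors $(\sin(\pi ji/k))_{i\in\mathbb Z_{2q}}$, for $1\le j<k$, are eigenvectors of the symmetric Laplacian with distinct eigenvalues. They vanish at every leader, so

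$$\gamma\le n-(k-1)=\lambda_k-(k-1)\frac n{2q}.$$

**Remark 3.5.** When $b_q=0$, the proof uses neither positivity nor the zero row sums. It applies to every real matrix whose off-diagonal nonzero pattern is $G$, with any diagonal.

## IV. Comparison of Bounds

In this section, we show that good connectivity keeps the existing bounds small while supplying the stems needed for Theorem 3.3.

**Definition** (*$t$-joined graph*). An undirected graph is $t$-joined if there is an edge between any two disjoint sets of $t$ nodes.

### A. Partial Controllability

**Lemma 4.1.** *Let $G$ be undirected, and suppose that any two sets of $t$ nodes are within distance $R$, where $R$ is a positive integer. Then $\delta(G,S)\le R|S|+2t$ for every $S\subseteq V$.*

*Proof.* Take a PMI sequence longer than $t$, and let $W$ be the set of its last $t$ nodes. Fewer than $t$ nodes are farther than $R$ from $W$. Let $v$ precede $W$ in the sequence and be within distance $R$ of $W$. With $\ell=\pi(v)$, the PMI property and the triangle inequality give

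$$\operatorname{dist}(W,\ell)-R\le\operatorname{dist}(v,\ell)<\operatorname{dist}(W,\ell)<\infty.$$

Nodes with the same $\pi(v)=\ell$ have different distances to $\ell$. Hence each $\ell\in S$ accounts for at most $R$ such nodes. ∎

**Theorem 4.2.** *Let $G$ be $t$-joined. Every set of $m$ leaders satisfies*

$$\delta^+(G,V_\ell)\le m+3t.\tag{15}$$

*If $m\ge2t$, then for every integer $q\ge1$ it also satisfies*

$$\gamma(G,V_\ell)\ge n-t-\frac{2n}{m}\Big(\frac{4n}q+2b_q\Big).\tag{16}$$

*Proof.* Inequality (15) is trivial if $m>n-2t$, so assume otherwise. Suppose that zero forcing performs at least $t$ forces. After the first $t$ of them, the $t$ distinct forcing nodes have no white neighbors, and $n-m-t\ge t$ nodes are still white. This is impossible in a $t$-joined graph. Hence $\zeta<m+t$. Applying Lemma 4.1 to the derived set with $R=1$ gives (15).

For (16), let $k=\lceil2n/m\rceil$, and start with the $m$ one-node stems. In each of $k-1$ rounds, extend the stems along a maximal matching between their last nodes and the uncovered nodes. No edge joins an unmatched last node to a node that remains uncovered. So after each round, either fewer than $t$ nodes are uncovered, or more than $m-t\ge m/2$ nodes were added.

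If the first alternative never occurred, we would cover at least $m+(k-1)m/2>n$ nodes. Thus $\lambda_k>n-t$. Since $k-1<2n/m$, Theorem 3.3 gives (16). ∎

### B. Complete Controllability

Controlling the last few dimensions can take many more leaders. For matrices with arbitrary signs and diagonal, the obstruction is a large zero forcing number, as studied in [16]. Laplacian dynamics need an additional argument, in which we use asymmetric weights.

**Theorem 4.3.** *Let $G$ be connected and $t$-joined, and let $s=\lceil\log_2n\rceil$. If $m\le n-(s+1)t$, then $\gamma(G,V_\ell)<n$.*

*Proof.* Start with $U=V\setminus V_\ell$. While some node outside $U$ has between $1$ and $s$ neighbors in $U$, remove those neighbors from $U$. After $t$ such steps, $t$ distinct outside nodes would have no neighbor in $U$, although $|U|\ge n-m-st\ge t$. The process therefore stops earlier, with $U\ne\emptyset$. Every outside node then has either no neighbors in $U$ or more than $s$.

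Choose independent uniform signs $y_v$ for $v\in U$, and set $y_v=0$ elsewhere. An outside node with neighbors in $U$ sees only one sign with probability at most $2^{-s}\le1/n$. There are fewer than $n$ outside nodes, so for some choice of $y$ each such node sees both signs.

Construct a matrix $T$, positive on the edges and zero at all other off-diagonal positions, with $y^TT=0$. In a column $v\notin U$, choose the entries to balance the two signs. In a column $v\in U$, adjust $T_{vv}$.

By the Perron–Frobenius theorem, $T\rho=\mu\rho$ for some real $\mu$ and some positive vector $\rho$. Put $\Delta=\operatorname{diag}(\rho)$. Then $L_w=\mu I-\Delta^{-1}T\Delta$ is a weighted Laplacian of $G$. The nonzero row vector $y^T\Delta$ is a left eigenvector of $L_w$ that vanishes at the leaders. Hence $y^T\Delta\,\Gamma=0$. ∎

## V. Random Networks

An event holds *with high probability* (w.h.p.) if its probability tends to one as $n\to\infty$. We write $a\ll b$ when $a/b\to0$.

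### A. Erdős–Rényi Graphs

**Theorem 5.1.** *Let $G$ be an undirected Erdős–Rényi graph with edge probability $d/n$, where $4\le d\le n^{1/4}$. Put $t=\lceil2n\ln d/d\rceil$. W.h.p., simultaneously for all leader sets of all sizes $m\ge2t$,*

$$\delta^+(G,V_\ell)\le m+3t
\qquad\text{and}\qquad
\gamma(G,V_\ell)\ge n-t-\frac{40\,n^2\ln d}{m\ln n}.$$

*Proof.* The probability that $G$ is not $t$-joined is at most

$$\binom nt^2\Big(1-\frac dn\Big)^{t^2}
\le\Big[\Big(\frac{\mathrm en}t\Big)^2\mathrm e^{-dt/n}\Big]^t
\le\Big(\frac{\mathrm e}{2\ln d}\Big)^{2t}.$$

This tends to zero because $2\ln4>\mathrm e$ and $t\to\infty$.

Let $q=\lceil\ln n/(4\ln d)\rceil$. The expected number of cycles shorter than $2q$ is at most

$$\sum_{j=3}^{2q-1}\frac{d^j}{2j}\le d^{2q-1}\le d\sqrt n\le n^{3/4}.$$

Deleting one edge from each of these cycles removes them all. Since $q=O(\ln n)$, Markov's inequality gives $b_q\le n/(2q)$ w.h.p. In that case,

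$$\frac{4n}q+2b_q\le\frac{5n}q\le\frac{20n\ln d}{\ln n}.$$

Neither event depends on the leaders, so Theorem 4.2 applies to all leader sets at once. ∎

**Corollary 5.2.** *Suppose that $d\to\infty$, $d=n^{o(1)}$, and*

$$m\gg\frac{n\ln d}{\min(d,\ln n)}.$$

*W.h.p., uniformly over all sets of $m$ leaders,*

$$\delta,\ \zeta,\ \delta^+=(1+o(1))\,m,\qquad\gamma=(1-o(1))\,n.$$

*If also $d\ge\ln^2n$, then w.h.p. every leader set with $\gamma=n$ has $(1-o(1))n$ nodes.*

*Proof.* The assumptions give $t=o(m)$ and $n\ln d/(m\ln n)\to0$. The first statement then follows from Theorems 2.1 and 5.1. If $d\ge\ln^2n$, then $G$ is connected w.h.p. and $t\log_2n=o(n)$. The second statement follows from Theorem 4.3. ∎

For example, take $d=\ln^2n$ and any $\lceil n/\sqrt{\ln n}\rceil$ leaders. The combined bound certifies a vanishing fraction of the $n$ dimensions, while the true fraction tends to one.

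### B. Regular Graphs

The gap also occurs when the degree is bounded.

**Theorem 5.3.** *Fix $d\ge3$. Let $G$ be a uniformly random $d$-regular graph, with $dn$ even, and let $V_\ell$ be a uniformly random set of $m$ nodes, independent of $G$. If $n/\ln n\ll m\ll n$, then w.h.p.*

$$\delta^+(G,V_\ell)=o(n),\qquad\gamma(G,V_\ell)=(1-o(1))n.$$

*Proof.* We use three known facts.

1. W.h.p., $G$ has a Hamilton cycle [17].
2. For some $c=c(d)>0$, w.h.p. at least $c|U|$ edges leave every set $U$ with $|U|\le n/2$ [18].
3. In the pairing model, the expected number of $j$-cycles is $(1+o(1))(d-1)^j/(2j)$ uniformly for $j=O(\ln n)$, and the graph is simple with probability bounded away from zero [19].

By the third fact and Markov's inequality, w.h.p. $b_q\le n^{3/4}$ for $q=\lceil\ln n/(4\ln d)\rceil$.

Let $k=\lceil\sqrt{(n/m)\ln n}\,\rceil$. Then $km/n\to\infty$ and $k=o(q)$. Fix an oriented Hamilton cycle before choosing the leaders. Start a stem at each leader and follow the cycle, stopping after $k$ nodes or just before the next leader. A node is uncovered only if neither it nor any of its $k-1$ predecessors is a leader. This has probability at most $(1-m/n)^k=o(1)$. By Markov's inequality, $\lambda_k=n-o(n)$ w.h.p. Theorem 3.3 now gives $\gamma=n-o(n)$.

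At every stage of zero forcing, exactly $m$ black nodes have not yet forced. Only these can have white neighbors, so at most $dm$ edges leave the black set. That set grows one node at a time, and $m=o(n)$. By the second fact, it never reaches size $\lfloor n/2\rfloor$, and therefore $\zeta\le dm/c$.

Fix $\varepsilon\in(0,1/2)$. The ball around a set grows by a factor of at least $1+c/d$ at each step until it has more than $n/2$ nodes. Hence any two sets of $\lceil\varepsilon n\rceil$ nodes are within a distance $R$ that depends only on $d$ and $\varepsilon$. Lemma 4.1 gives

$$\delta^+\le Rdm/c+2\lceil\varepsilon n\rceil=(2\varepsilon+o(1))n.$$

Since $\varepsilon$ is arbitrary, $\delta^+=o(n)$. ∎

**Remark 5.4.** These results are asymptotic, and their error terms decay slowly. Theorem 5.1 gives no information about $\gamma$ at the size $n=100$ simulated in [1]. Bound (10) can be positive only when $q>4(k-1)$, so it complements the combined bound and does not replace it.

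## VI. Conclusion

We proved that, in a network with few short cycles, disjoint short paths from the leaders bound the controllability rank from below under every choice of weights. In terms of the girth, the loss is optimal up to a constant factor. For the random networks of Section V, the bound shows that a vanishing fraction of leaders controls all but a vanishing fraction of the dimensions. In the same regime, the distance-based, zero-forcing-based and combined bounds all certify only $o(n)$ dimensions.

Our argument needs $m\gg n/\ln n$ leaders because random graphs are tree-like only up to a logarithmic radius. We do not know whether far fewer leaders suffice. Determining $\gamma$ for dense Erdős–Rényi graphs and for the Barabási–Albert graphs considered in [1] are further directions.
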